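\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\cen}{\mathrm{cen}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{Lower bounds for hierarchical diameter $k$-clustering\\
and $k$-center in Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmidt and Sohler maintain a $16$-approximate hierarchical clustering of a dynamic
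point set in a Euclidean grid $\{1,\dots,\Delta\}^d$ of constant dimension. We limit
how far any data structure can lower this factor. For sufficiently large constants
$d$ and $\Delta$, we construct point sets on which every hierarchical clustering has
ratio more than $2.6$ for diameter $k$-clustering, and point sets on which it has
ratio more than $2.12$ for $k$-center. The bounds are unconditional. They persist if
the hierarchy may use $Ck$ clusters in place of $k$, for any constant $C$ fixed before
the dimension. In this relaxed setting we also prove upper bounds, by an existence
argument: with $C$ depending only on $\eps$, the ratios $\sqrt5+\sqrt{10}+\eps$ and
$2+\sqrt2+\eps$ are attainable in every dimension. For small $\eps$ both are below
the optimal ratios $3+2\sqrt2$ and $4$ of general metrics, which we show are still
needed in $\ell_1$ for every $C$.
\end{abstract}

\section{Introduction}

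The $k$-center problem and the diameter $k$-clustering problem ask for a partition of
a point set into $k$ clusters whose largest radius, respectively diameter, is small.
For one value of $k$, both have $2$-approximations \cite{G85,HS86}. A
\emph{hierarchical} clustering has to answer all values of $k$ with nested partitions,
and it is judged by its worst ratio to the optimum over all $k$. The algorithms of
Charikar et al.\ \cite{CCFM04} and of Dasgupta and Long \cite{DL05} achieve ratio $8$.

Schmidt and Sohler \cite{SS19} showed that such a hierarchy can be maintained under
insertions and deletions if the points come from the Euclidean grid
$\{1,\dots,\Delta\}^d$. For constant $d$, they obtain ratio $16$ with polylogarithmic
update and query time. Without nesting, ratio $2+\eps$ can be maintained for
$k$-center in constant dimension \cite{GHLSS21}. It is natural to ask whether a better
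data structure could bring the hierarchical ratio down to $2+\eps$ as well.

Whatever its running time, a data structure cannot beat the best hierarchy that
exists. The worst-case ratio of that hierarchy is called the \emph{price of
hierarchy}. Arutyunova and R\"oglin \cite{AR25} proved that in general metrics it is
$3+2\sqrt2\approx5.83$ for the diameter and $4$ for $k$-center. Their instances are
shortest-path metrics, in which the lengths of successive steps add up, and they give
no bound for the setting of \cite{SS19}. We are not aware of any lower bound above $2$
for Euclidean point sets. In Section~\ref{sec:lower} we prove such bounds for both
objectives. Below, $\cC_k$ is the $k$-clustering of the hierarchy, and $\opt_{\rad}^k$
is the optimal $k$-center cost when centers may be placed anywhere in $\RR^d$.

\begin{theorem}\label{thm:lower}
For every integer $C\ge1$ there are constants $d,\Delta$ and sets
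$P,P'\subseteq\{1,\dots,\Delta\}^d$ with the following properties in the Euclidean
norm.
\begin{itemize}
\item[(a)] For every hierarchical clustering of $P$ there is a $k$ with
\[ \cost_{\diam}(\cC_{Ck})>2.6\cdot\opt_{\diam}^k. \]
\item[(b)] For every hierarchical clustering of $P'$ there is a $k$ with
\[ \cost_{\cen}(\cC_{Ck})>\tfrac{3}{\sqrt2}\cdot\opt_{\cen}^k
\qquad\text{and}\qquad \cost_{\cen}(\cC_{Ck})>3\cdot\opt_{\rad}^k. \]
\end{itemize}
\end{theorem}

The case $C=1$ answers the question above. No data structure for all constant
dimensions can replace the factor $16$ by $2.6$ for the diameter, or by $2.12$ for
$k$-center. If its centers are input points, as in \cite{SS19}, then it cannot reach
the factor $3$ against unrestricted centers. The dimension in our examples is very
large, and the theorem says nothing about, for instance, the plane.

One might hope to raise these bounds to the values for general metrics. In
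Section~\ref{sec:upper} we show that this is impossible for examples that tolerate an
arbitrary constant factor in the number of clusters, as ours do.

\begin{theorem}\label{thm:upper}
For every $\eps>0$ there is an integer $C$, depending only on $\eps$, such that every
finite subset of any Euclidean space has a hierarchical clustering with
\[ \cost_{\cen}(\cC_{Ck})\le(2+\sqrt2+\eps)\cdot\opt_{\cen}^k\quad\text{for all }k, \]
and a hierarchical clustering with
\[ \cost_{\diam}(\cC_{Ck})\le(\sqrt5+\sqrt{10}+\eps)\cdot\opt_{\diam}^k
\quad\text{for all }k. \]
Here the center of a cluster is an input point that need not lie in the cluster.
\end{theorem}

This is an existence result; its proof starts from optimal clusterings. The gain is
due to Euclidean geometry and not to the extra clusters alone, as a variant of our
construction shows.

\begin{corollary}\label{cor:l1}
For every $C\ge1$ and $\eps>0$ there are finite sets in $(\RR^d,\ell_1)$, for some
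$d$, on which every hierarchical clustering has a $k$ with
$\cost_{\diam}(\cC_{Ck})>(3+2\sqrt2-\eps)\opt_{\diam}^k$, respectively with
$\cost_{\cen}(\cC_{Ck})>(4-\eps)\opt_{\cen}^k$.
\end{corollary}

Thus, with $Ck$ clusters for a large constant $C$, the Euclidean price of hierarchy
lies between $2.6$ and $5.40$ for the diameter and between $2.12$ and $3.42$ for
$k$-center. We do not close these gaps. For $C=1$ we do not improve the upper bounds
known for general metrics.

Our examples consist of many partitions, called levels, that cross each other. We show
that every hierarchy has a cluster containing a path that climbs through the levels
and descends again. If all steps of the path are orthogonal, their squared lengths add
up. This yields the square roots $1+\sqrt2$ and $2$ of the general bounds. To get
further, we let two levels that meet at a point bend away from each other whenever
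their scales are in a certain range of ratios. The difficulty is that a path may
insert a very short step between two long ones, and this must not destroy the angle
between them.

\paragraph{Additional related work.}
The use of crossing partitions with rapidly growing cluster sizes is due to Arutyunova
and R\"oglin \cite{AR25}; Section~\ref{sec:towers} is a variant of their argument that
separates the combinatorics from the metric. Earlier lower bounds of $2$ were given by
Das and Kenyon-Mathieu \cite{DK09} and by Gro{\ss}wendt \cite{Gro20}. Choosing a
sequence of scales is a form of online bidding \cite{CKNY08}. Our passage to a space
of flows is modeled on the homology covers with which Arzhantseva, Guentner and
\v{S}pakula \cite{AGS12} embed graphs of large girth in Hilbert space. The proof of
Theorem~\ref{thm:upper} combines the nesting framework of Lin et al.\ \cite{LNRW10}
with the half-space argument used for core-sets of enclosing balls \cite{BC03}.

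Two other kinds of lower bounds apply to \cite{SS19}. Kozma \cite{K26} shows that
nested \emph{center sets} force a factor of $2$, already on the line. Feder and Greene
\cite{FG88} show that factors of $1.82$ for Euclidean $k$-center and $1.96$ for the
diameter are NP-hard. Theorem~\ref{thm:lower} needs neither nested centers nor a
complexity assumption.

\subsection{Preliminaries}

Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm. We write $\one_i$ for the
unit vector of coordinate $i$, and $a_+$ for $\max\{a,0\}$. The girth of a multigraph
is the length of its shortest cycle, where two parallel edges form a cycle. A trail is
a walk that repeats no edge. A trail with fewer edges than the girth is a path.

\subsection{The Hierarchical Clustering Problems}

Let $P\subseteq\RR^d$ have $n$ points. For a partition $\cC$ of $P$ define
\[
\cost_{\diam}(\cC)=\max_{S\in\cC}\max_{p,p'\in S}\|p-p'\|,\qquad
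\cost_{\cen}(\cC)=\max_{S\in\cC}\min_{c\in P}\max_{p\in S}\|p-c\|.
\]
We define $\cost_{\rad}$ like $\cost_{\cen}$, with $c$ ranging over $\RR^d$. The
minimum costs over partitions into at most $k$ clusters are $\opt_{\diam}^k$,
$\opt_{\cen}^k$ and $\opt_{\rad}^k$. Refining a partition increases none of the costs.
Requiring each center to lie in its own cluster would leave $\opt_{\cen}^k$ unchanged
and could only increase the cost of a hierarchy, so our lower bounds cover that
convention too.

A \emph{hierarchical clustering} is a sequence of partitions $\cC_1,\dots,\cC_n$ in
which $\cC_k$ has $k$ clusters and refines $\cC_{k-1}$. We put $\cC_k=\cC_n$ for
$k>n$. Every chain of nested partitions extends to a hierarchical clustering, by
splitting one cluster at a time.

\section{Towers and the Paths in Their Clusters}\label{sec:towers}

This section is purely combinatorial. Fix integers $L,G,C\ge1$, and define
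\begin{equation}\label{eq:sizes}
b_0=1,\qquad t_m=4C(4L)^Lb_{m-1},\qquad b_m=(1+t_1+\dots+t_m)^G\qquad(1\le m\le L).
\end{equation}

\begin{definition}
A \emph{tower} is a finite set $X$ with two families of partitions.
\begin{itemize}
\item[(a)] For $0\le m\le L$, the set $X$ is partitioned into \emph{$m$-batches}. The
$0$-batches are singletons, and every $(m-1)$-batch lies in an $m$-batch.
\item[(b)] For $1\le m\le L$, the set $X$ is partitioned into \emph{blocks of level
$m$}. Each has $t_m$ elements and lies in an $m$-batch.
\item[(c)] For $0\le m<L$, the following multigraph $\Gamma_m$ has girth more than
$4G$. Its nodes are the $m$-batches and the blocks of level greater than $m$. For
every $x\in X$ and $j>m$, an edge $(x,j)$ joins the $m$-batch of $x$ to the level-$j$
block of $x$.
\end{itemize}
\end{definition}

\begin{lemma}
A tower exists.
\end{lemma}
\begin{proof}
Bipartite graphs with prescribed degrees on the two sides exist with arbitrarily large
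girth. Indeed, start with a complete bipartite graph. Replace a graph $(V,E)$ by the
graph on $V\times\{0,1\}^E$ that joins $(v,z)$ to $(v',z+\one_e\bmod 2)$ for every
edge $e=vv'$. Degrees are preserved. A cycle of the new graph projects to a closed
walk that never backtracks and uses every edge an even number of times. Hence the
girth at least doubles, and we can repeat.

We add the levels one by one, starting from a single element. Let $X'$ be a tower with
$j-1$ levels. Take a bipartite graph $Y$ of girth more than $4G$ with left degrees
$|X'|$ and right degrees $t_j$. Let $X$ be its edge set. Identify the edges at each
left node with a copy of $X'$, including its batches and blocks. The edges at each
right node form a block of level $j$, and $X$ is the only $j$-batch. A cycle of
$\Gamma_m$ without a block of level $j$ lies in one copy of $X'$. In any other cycle,
the edges $(x,j)$ form a closed trail in $Y$. In both cases the cycle has more than
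$4G$ edges.
\end{proof}

Fix a tower and write $\Gamma=\Gamma_0$. This is the incidence graph of elements and
blocks, and its edge set is $E=X\times\{1,\dots,L\}$. Two nodes of $\Gamma$ are joined
by at most one path with at most $2G$ edges. From a given element, at most $b_m$
elements can be reached by paths with at most $G$ edges whose blocks have level at
most $m$.

\paragraph{Tight sets.}
Let $P$ be a set of $n$ points with a map $\pi\colon P\to X$. A subset of $P$ is
\emph{tight} if $\pi$ is injective on it and any two of the images are joined by a
path with at most $G$ edges. We call this the path between the two points. By the
girth condition, the paths from one point of a tight set to all others form a tree,
and this tree contains the path between any two points of the set.

\paragraph{Records.}
Traverse a path from one end. A level is a \emph{record} from this end if some block
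of that level is higher than all blocks before it. Let $\sigma=(m_1,\dots,m_j)$ be an
increasing sequence of levels. Two points of a tight set form a \emph{$\sigma$-pair}
if the highest level on their path is $m_j$, and all of $m_1,\dots,m_j$ are records
from both ends. We fix a block of level $m_j$ on the path and call it the \emph{top}
of the pair. For the empty sequence we put $m_0=0$; a pair is then a single point, and
its top is the image of that point.

We will use the following observation. Let $\zeta$ be any node in the tree of a tight
set that contains a $\sigma$-pair. The two halves of the pair's path reach the top
through different edges, so:
\begin{equation}\label{eq:arm}
\parbox{0.85\textwidth}{for one point of the pair, the path to $\zeta$ passes through
the top, and hence has $m_1,\dots,m_j$ among its records.}
\end{equation}
For the empty sequence this holds trivially.

\begin{lemma}\label{lem:pairs}
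Let $\cD_1,\dots,\cD_L$ be partitions of $P$ into tight sets such that $\cD_m$ refines
$\cD_{m+1}$ and $|\cD_m|\le2Cn/t_m$. Then there are levels
$0=m_0<m_1<\dots<m_J=L$ such that, for every $1\le j\le J$, some cluster of
$\cD_{m_{j-1}+1}$ contains an $(m_1,\dots,m_j)$-pair.
\end{lemma}
\begin{proof}
We construct $m_j$ together with a family of at least $n/(4L)^j$ disjoint
$(m_1,\dots,m_j)$-pairs, each inside a cluster of $\cD_{m_{j-1}+1}$. For $j=0$ we take
the $n$ single points.

Suppose that $m=m_j<L$, write $\sigma=(m_1,\dots,m_j)$, and let $a\ge n/(4L)^L$ be the
size of the current family. Each pair lies in a cluster of $\cD_{m+1}$. Call two pairs
in the same cluster \emph{linked} if the path between their tops has no block of level
greater than $m$. In that case the path between their points has no such block either.
So a pair is linked to at most $b_m$ pairs, including itself.

In each cluster, greedily match pairs that are not linked. At most $b_m$ pairs per
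cluster stay unmatched. By \eqref{eq:sizes}, their total number is at most
\[ b_m\cdot\frac{2Cn}{t_{m+1}}=\frac{n}{2(4L)^L}\le\frac a2 . \]
Hence there are at least $a/4$ matches.

Consider a match with tops $\omega,\omega'$, and let $M>m$ be the highest level
between them. By \eqref{eq:arm}, the first pair has a point $p$ whose path to
$\omega'$ passes through $\omega$, and the second has a point $p'$ whose path to
$\omega$ passes through $\omega'$. The path between $p$ and $p'$ therefore runs
through $\omega$ and $\omega'$. Its highest level is $M$, and it has $\sigma$ among
its records from both ends. So $p,p'$ is a $(\sigma,M)$-pair. These new pairs are
disjoint, and at least $a/(4L)$ of them have the same value of $M$. We keep those and
let $m_{j+1}$ be that value. The process stops when it reaches $L$.
\end{proof}

\section{A Hard Point Set in Euclidean Space}\label{sec:lower}

We now give the tower a geometry. Level $m$ gets the squared radius
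$\mu_m=(1+\eta)^m$, where $\eta>0$ is chosen later. We treat both objectives together,
with $\lambda=0$ for the diameter and $\lambda=1$ for $k$-center. The parameters are
as follows.
\[
\begin{array}{c|cccc|c|c}
\lambda&\alpha&\beta&u&v&\nu=1-\alpha^2(u-1)-\beta^2(1-1/v)&\rho\\\hline
0&0.8&0.6&1.8&2.5&0.272&6.8\\
1&0.9&0.7&1.6&2&0.269&9.04
\end{array}
\]

\subsection{The Angles between Levels}

For $\tau,\mu>0$ define
\[
\varphi_\tau(\mu)=\begin{cases}
\alpha&\text{if }\tau/u<\mu\le\tau,\\
-\beta&\text{if }\tau<\mu\le v\tau,\\
0&\text{otherwise.}
\end{cases}
\]
For $s\ge1$, intersecting the intervals of $\tau$ on which these values are taken
gives
\[
\int_0^\infty\varphi_\tau(\mu)\varphi_\tau(s\mu)\,d\tau=\mu\,\kappa(s),
\]
where
\[
\kappa(s)=\alpha^2(u-s)_++\beta^2(1-s/v)_+
-\alpha\beta\bigl(\min\{u,s\}-\max\{1,s/v\}\bigr)_+ .
\]
In particular, $\kappa(s)\le\kappa(1)=1-\nu$. For $\mu<\mu'$ we define the cost of
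stepping from $\mu$ to $\mu'$ as
\[
\xi(\mu,\mu')=\nu(\mu+\mu')+\int_0^\infty
\bigl(\varphi_\tau(\mu')-\varphi_\tau(\mu)\bigr)^2d\tau
=\mu+\mu'-2\mu\,\kappa(\mu'/\mu).
\]
Orthogonal steps would cost $\mu+\mu'$, so we gain where $\kappa$ is negative. We
compare $\xi$ with $h(\mu,\mu')=\mu(1-\mu/\mu')$.

\begin{lemma}\label{lem:step}
For all $\mu<\mu'$ we have $\xi(\mu,\mu')\ge\mu'-\mu$ and
\[ \xi(\mu,\mu')+\lambda(\mu'-\mu)\ge\rho\,h(\mu,\mu'). \]
\end{lemma}
\begin{proof}
The first inequality follows from $\kappa\le1$. With $s=\mu'/\mu$, the second reads
$1+s-2\kappa(s)+\lambda(s-1)\ge\rho(1-1/s)$. The function $\kappa$ is linear on
$[1,u]$, $[u,v]$ and $[v,uv]$. On each piece the inequality takes the form
$as+a'/s\ge a''$, and it follows from $as+a'/s\ge2\sqrt{aa'}$:
\[
\begin{array}{c|c|r|c|c}
\lambda&s&\multicolumn{1}{c|}{\kappa(s)}&\text{inequality}&2\sqrt{aa'}\ge\\\hline
0&[1,1.8]&1.992-1.264s&3.528s+6.8/s\ge9.784&9.795\\
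0&[1.8,2.5]&-0.024-0.144s&1.288s+6.8/s\ge5.752&5.918\\
0&[2.5,4.5]&-0.864+0.192s&0.616s+6.8/s\ge4.072&4.093\\\hline
1&[1,1.6]&2.416-1.685s&2.685s+4.52/s\ge6.936&6.967\\
1&[1.6,2]&0.112-0.245s&1.245s+4.52/s\ge4.632&4.744\\
1&[2,3.2]&-1.008+0.315s&0.685s+4.52/s\ge3.512&3.519
\end{array}
\]
For $s\ge uv$ we have $\kappa(s)=0$. We then need $s+6.8/s\ge5.8$ for $s\ge4.5$, and
$s+4.52/s\ge4.52$ for $s\ge3.2$. Both hold at the left endpoint, and both left-hand
sides increase from there on.
\end{proof}

\subsection{The Length of a Path}

We say that $\tau$ \emph{ignores} level $m$ if $\mu_m\le\tau/u$. The ignored levels
are $1,\dots,i(\tau)$ for some $i(\tau)\ge0$. Let $F_\tau$ be the linear map on
$\RR^E$, with one output coordinate per $i(\tau)$-batch, given by
\[
F_\tau\one_{(x,m)}=\varphi_\tau(\mu_m)\,\one_Q,\qquad
\text{where $Q$ is the $i(\tau)$-batch of }x .
\]
Thus a step on an ignored level does not change the coordinate $Q$. This is what
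protects an angle against short steps. The map $F_\tau$ is piecewise constant in
$\tau$ with finitely many pieces, and it vanishes for large $\tau$. Hence there is a
linear map $F$ from $\RR^E$ to a finite-dimensional Euclidean space with
\begin{equation}\label{eq:F}
\|Fz\|^2=\nu\sum_{(x,m)\in E}\mu_m\,z_{(x,m)}^2+\int_0^\infty\|F_\tau z\|^2\,d\tau .
\end{equation}
Note that $\|F\one_{(x,m)}\|^2=\mu_m$.

The \emph{flow} of a directed path in $\Gamma$ is the vector $f\in\RR^E$ that is $+1$
on the edges traversed from an element to a block, $-1$ on the edges traversed the
other way, and $0$ elsewhere. For $\sigma=(m_1,\dots,m_j)$ put
\[ H(\sigma)=\sum_{i=1}^{j-1}h(\mu_{m_i},\mu_{m_{i+1}}). \]

\begin{lemma}\label{lem:path}
Let $f$ be the flow of a path with at most $G$ edges between distinct elements $x,y$,
and let $M$ be its highest level.
\begin{itemize}
\item[(a)] $\|Ff\|^2\ge2\mu_M$, with equality if the path has only one block.
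\item[(b)] If $\lambda=0$ and all levels of $\sigma$ are records from both ends, then
$\|Ff\|^2\ge2\rho H(\sigma)$.
\item[(c)] If $\lambda=1$ and all levels of $\sigma$ are records from $x$, then
$\|Ff\|^2\ge\rho H(\sigma)$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\tau$. Let $n_1,\dots,n_p$ be the levels of the blocks on the path that $\tau$
does not ignore, in order. If $p=0$, then $F_\tau f=0$. Otherwise these blocks cut the
path into $p+1$ segments, each inside an $i(\tau)$-batch. Their edges form a trail in
$\Gamma_{i(\tau)}$ that is shorter than the girth, so the $p+1$ batches are distinct.
Consequently $\|F_\tau f\|^2$ is the sum of the squared increments of the sequence
\begin{equation}\label{eq:seq}
0,\ \varphi_\tau(\mu_{n_1}),\ \dots,\ \varphi_\tau(\mu_{n_p}),\ 0 .
\end{equation}
For a path with one block this gives $\|Ff\|^2=2\nu\mu_M+2(1-\nu)\mu_M=2\mu_M$.

Let $a_1<\dots<a_r=M$ be all the records from $x$, and put
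\[ A_x=\mu_{a_1}+\sum_{i=1}^{r-1}\xi(\mu_{a_i},\mu_{a_{i+1}}). \]
Define $A_y$ in the same way. We claim that
\begin{equation}\label{eq:arms}
\|Ff\|^2\ge A_x+A_y .
\end{equation}
We charge $A_x$ to the part of the path from $x$ to the first block of level $M$, and
$A_y$ to the part from $y$ to the last such block. The two parts share no edge and no
increment of \eqref{eq:seq}, so it suffices to consider $A_x$.

The first part enters every record block and leaves all but the last. It therefore
contributes at least $\nu\mu_{a_1}+\sum_i\nu(\mu_{a_i}+\mu_{a_{i+1}})$ to the first
sum in \eqref{eq:F}.

For the integral, fix $\tau$ and a record $a'$. Let $a$ be the preceding record, if
there is one. Write $\varphi(m)$ for $\varphi_\tau(\mu_m)$, and put $\varphi(a)=0$ if
$a$ does not exist. If $a'$ is ignored, then $\varphi(a')-\varphi(a)=0$. Otherwise we
show that the increment of \eqref{eq:seq} that arrives at the record block of level
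$a'$ has absolute value at least $|\varphi(a')-\varphi(a)|$. All earlier blocks have
level at most $a$.
\begin{itemize}
\item If $a$ is ignored or does not exist, the previous entry of \eqref{eq:seq} is the
initial $0=\varphi(a)$.
\item If $\tau/u<\mu_a\le\tau$, the previous entry is $\alpha=\varphi(a)$.
\item If $\tau<\mu_a\le v\tau$, then either $\varphi(a')=\varphi(a)=-\beta$ and there
is nothing to show, or $\varphi(a')=0$. In the second case the previous entry is
$\alpha$ or $-\beta$, and $\alpha\ge\beta$.
\item If $\mu_a>v\tau$, then $\varphi(a')=\varphi(a)=0$.
\end{itemize}
Squaring, summing over the records and integrating over $\tau$ proves \eqref{eq:arms}.

By Lemma~\ref{lem:step} we have $A_x,A_y\ge\mu_M$, which gives (a), and also
\[ A_x+\lambda\mu_M\ge\rho\,H(a_1,\dots,a_r). \]
For $\mu<\mu'<\mu''$ we have $h(\mu,\mu'')\le h(\mu,\mu')+h(\mu',\mu'')$, because
$1-ss'\le(1-s)+(1-s')$ for $s,s'\in[0,1]$. So $H$ does not increase when we pass to a
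subsequence. For (b) we get $A_x,A_y\ge\rho H(\sigma)$. For (c) we get
$A_x+A_y\ge A_x+\mu_M\ge\rho H(\sigma)$.
\end{proof}

\subsection{The Point Set}

Put $D=40\mu_L$, and take the tower for $G=\lceil D/\nu\rceil$. Let $\partial$ be the
linear map, with one output coordinate per node of $\Gamma$, that sends
$\one_{(x,m)}$ to $\one_B-\one_x$, where $B$ is the level-$m$ block of $x$. The flow
$f$ of a path from $x$ to $y$ satisfies $\partial f=\one_y-\one_x$. Choose $W$ with
$(1+1/W)^{|E|}\le2$, and let $P$ consist of the points
\[
p(x,z)=\bigl(Fz,\ (D+1)(\partial z-\one_x)\bigr),
\qquad x\in X,\quad z\in\{1,\dots,W\}^E .
\]
The first component determines $z$, and then the second determines $x$. So
$n=|P|=|X|\,W^{|E|}$, and we can define $\pi(p(x,z))=x$. Put
$k_m=\lfloor2n/t_m\rfloor$.

\begin{lemma}\label{lem:opt}
For $k=k_m$ we have $\opt_{\rad}^k\le\sqrt{\mu_m}$ and
$\opt_{\cen}^k,\opt_{\diam}^k\le\sqrt{2\mu_m}$.
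\end{lemma}
\begin{proof}
Give $p(x,z)$ the label $(B,z+\one_{(x,m)})$, where $B$ is the level-$m$ block of $x$.
There are at most $(|X|/t_m)(W+1)^{|E|}\le2n/t_m$ labels. All points with label
$(B,w)$ have the second component $(D+1)(\partial w-\one_B)$, and their first
components are at distance $\sqrt{\mu_m}$ from $Fw$. For two such points, the
difference of the vectors $z$ is the flow of a path whose only block is $B$. Their
distance is $\sqrt{2\mu_m}$ by Lemma~\ref{lem:path}(a). In particular, any one of them
can serve as a center.
\end{proof}

\begin{lemma}\label{lem:close}
If two distinct points $p(x,z)$ and $p(y,z')$ have squared distance at most $D$, then
$x\ne y$, and $z'-z$ is the flow $f$ of a path from $x$ to $y$ with at most $G$ edges.
Their distance is $\|Ff\|$. In particular, sets of squared diameter at most $D$ are
tight.
\end{lemma}
\begin{proof}
The second components must be equal, so $f=z'-z$ satisfies
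$\partial f=\one_y-\one_x$. Every nonzero entry of the integer vector $f$ contributes
at least $\nu$ to \eqref{eq:F}. Hence the support of $f$ has at most $G$ edges and is
a forest. On a forest, the equation $\partial f=\one_y-\one_x$ has at most one
solution, and it has one only if $x$ and $y$ are in the same component. For $x=y$ the
solution is $f=0$, which is excluded. Otherwise it is the flow of the path from $x$
to $y$.
\end{proof}

\subsection{Bounding the Approximation Ratio}

For a partition $\cC$, let $\Phi(\cC)=\cost_{\diam}(\cC)^2/2$ if $\lambda=0$, and
$\Phi(\cC)=\cost_{\cen}(\cC)^2$ if $\lambda=1$.

\begin{lemma}\label{lem:main}
For every $0<\gamma<\rho$ we can choose $\eta$ and $L$ such that every hierarchical
clustering of $P$ has a level $m$ with $\Phi(\cC_{Ck_m})>\gamma\mu_m$.
\end{lemma}
\begin{proof}
Choose $\eta$ such that $\theta=\gamma(1+\eta)/\rho<1$, and put
$\delta=(1-\theta)\eta/(1+\eta)$. Choose $L$ such that
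$\mu_L>\gamma\mu_1(1-\theta)^{-1/\delta}$.

Suppose that $\cD_m=\cC_{Ck_m}$ satisfies $\Phi(\cD_m)\le\gamma\mu_m$ for all $m$.
Every cluster, together with its center if $\lambda=1$, has squared diameter at most
$4\gamma\mu_L\le D$, and so it is tight. Lemma~\ref{lem:pairs} gives levels
$0=m_0<m_1<\dots<m_J=L$. Write $\sigma_j=(m_1,\dots,m_j)$, and consider a
$\sigma_j$-pair in a cluster of $\cD_{m_{j-1}+1}$.

If $\lambda=0$, we apply Lemmas~\ref{lem:close} and~\ref{lem:path} to the two points
of the pair. If $\lambda=1$, we use \eqref{eq:arm} with $\zeta$ the image of the
center, and apply the same lemmas to the resulting point and the center. In both cases
\[
\max\{\mu_{m_j},\ \rho H(\sigma_j)\}\le\Phi(\cD_{m_{j-1}+1})
\le\gamma\mu_{m_{j-1}+1}.
\]
In particular,
\begin{equation}\label{eq:bids}
\mu_{m_1}\le\gamma\mu_1\qquad\text{and}\qquad
H(\sigma_{j+1})\le\theta\mu_{m_j}\quad(1\le j<J).
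\end{equation}

Let $y_j=H(\sigma_j)/\mu_{m_j}$, so $y_1=0$ and $0\le y_j<1$. Let
$s_j=\mu_{m_{j+1}}/\mu_{m_j}\ge1+\eta$. By the definition of $H$,
\[ H(\sigma_{j+1})/\mu_{m_j}=y_j+1-1/s_j . \]
So \eqref{eq:bids} gives $1/s_j-y_j\ge1-\theta$. This has two consequences. First,
$s_j\le1/(1-\theta)$. Second,
\[
y_{j+1}-y_j=\frac{y_j+1-1/s_j}{s_j}-y_j
=\Bigl(1-\frac1{s_j}\Bigr)\Bigl(\frac1{s_j}-y_j\Bigr)\ge\delta,
\]
and hence $J-1\le1/\delta$. Together these yield
$\mu_L=\mu_{m_1}s_1\cdots s_{J-1}\le\gamma\mu_1(1-\theta)^{-1/\delta}$, contrary to
the choice of $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemmas~\ref{lem:main} and~\ref{lem:opt}. For $\lambda=0$ and $\gamma=6.79$, the
diameter ratio exceeds $\sqrt{6.79}>2.6$. For $\lambda=1$ and $\gamma=9.02$, the ratio
to $\opt_{\rad}^k$ exceeds $\sqrt{9.02}>3$, and for the same $k$ the ratio to
$\opt_{\cen}^k$ exceeds $\sqrt{4.51}>3/\sqrt2$.

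Both point sets lie in some $\RR^d$. Scale them up, round all coordinates to integers,
and translate them into $\{1,\dots,\Delta\}^d$. Rounding changes every cost by at most
$\sqrt d$, while every nonzero cost is at least half the smallest distance. If the
scaling factor is large enough, the strict inequalities survive.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:l1}]
Take $\alpha=\beta=0$, so that $\nu=1$ and $\kappa=0$. Lemma~\ref{lem:step} then holds
with $\rho=3+2\sqrt2$ for $\lambda=0$, since $1+s+\rho/s\ge1+2\sqrt\rho=\rho$. It
holds with $\rho=8$ for $\lambda=1$, since $2s+8/s\ge8$.

Now let $F$ multiply coordinate $(x,m)$ by $\mu_m$, and read every squared Euclidean
distance in this section as an $\ell_1$ distance. On single edges and on flows of
paths, $\|Fz\|_1$ equals the right-hand side of \eqref{eq:F}. Every nonzero integer
entry still contributes at least $1$. So Lemmas~\ref{lem:path}--\ref{lem:main} hold
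with the same proofs. For every $\gamma<\rho$, they give ratio more than $\gamma$ for
the diameter and more than $\gamma/2$ for $k$-center.
\end{proof}

\section{With Additional Clusters}\label{sec:upper}

Let $P$ now be any finite Euclidean point set. In a general metric, moving the center
of a cluster of radius $R$ by a distance $r$ can raise the radius to $R+r$. In
Euclidean space we can do better after splitting the cluster into a bounded number of
pieces.

\begin{lemma}\label{lem:split}
For every $\eta>0$ there is an integer $Z$, depending only on $\eta$, such that the
following holds. Let $S\subseteq P$ lie within distance $R$ of a point $o\in P$. Let
$0<r\le2R$, and let $g\colon P\to P$ satisfy $\|g(y)-y\|\le r$ for all $y$. Then $S$
can be partitioned into at most $Z$ pieces, each with a point $y\in P$ such that all
$x$ in the piece satisfy
\[
\|x-y\|^2\le(1+\eta)R^2\qquad\text{and}\qquad
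\|x-g(y)\|^2\le(1+\eta)R^2+\sqrt2Rr+r^2 .
\]
\end{lemma}
\begin{proof}
Let $c$ and $R_0$ be the center and radius of the smallest ball enclosing $S$. The
center lies in the convex hull of the points of $S$ at distance $R_0$ from it. So one
of these points $x$ has $\langle x-c,c-o\rangle\ge0$, and therefore
$R_0^2+\|c-o\|^2\le R^2$.

If $\|c-o\|\le R_0$, let $y=o$. Otherwise let $y$ be any point of $S$. In both cases
$a=\|y-c\|\le\min\{R_0,\|c-o\|\}$. Hence $R_0^2+a^2\le R^2$ and $a\le R/\sqrt2$, and
\[ R_0^2+\|c-g(y)\|^2\le R_0^2+(a+r)^2\le R^2+\sqrt2Rr+r^2 . \]
The first piece consists of all $x\in S$ with $\langle x-c,c-w\rangle\le\eta R^2/2$
for both $w=y$ and $w=g(y)$. These points satisfy
$\|x-w\|^2\le R_0^2+\|c-w\|^2+\eta R^2$, as required.

Divide the other points into two sets, according to a $w$ for which the condition
fails. For a nonempty such set, let $e$ be the unit vector in direction $c-w$, and put
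$t=\eta R/6$. Since $\|c-w\|\le3R$, its points satisfy $\langle x-c,e\rangle>t$, and
so $\|x-(c+te)\|^2\le R_0^2-t^2$. We recurse on both sets with the same $o$ and $R$.
The squared enclosing radius drops by $t^2$ each time, so the recursion has depth at
most $36/\eta^2$.
\end{proof}

Splitting on one scale also splits the clusters on all smaller scales. To prevent
these factors from accumulating, we never split a cluster that is very small compared
to the current scale.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $s=1$ for $k$-center and $s=\sqrt2$ for the diameter. Put
$q=(1+\sqrt2s+s^2)^{1/2}<3$ and $a=q/s+\eps/4$. Since $q/a<s$, we have
$a^2+\sqrt2aq+q^2<a^2q^2$. So we can fix $\eta>0$ and an integer $h\ge1$ with
\begin{equation}\label{eq:slack}
\begin{aligned}
\bigl((1+\eta)a^2+\sqrt2aq+q^2\bigr)^{1/2}+2aq^{-h}&\le aq,\\
(1+\eta)^{1/2}a+2aq^{-h}&\le a+\eps/4 .
\end{aligned}
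\end{equation}
Let $r_i=q^ir_0$, where $r_0>0$ is smaller than every distance in $P$. Let $\cO_i$ be
a partition of cost at most $r_i$ with the fewest clusters. Each of its clusters has
an \emph{anchor} in $P$ within distance $r_i$ of all its points: its center for
$k$-center, and any of its points for the diameter.

\emph{Labels.} We give every $x\in P$ labels $\ell_i(x)\in\cO_i$ such that
\begin{itemize}
\item[(i)] $x$ is within distance $ar_i$ of the anchor of $\ell_i(x)$, and
\item[(ii)] for $i\ge1$, $x$ is within distance $(a+\eps/4)r_{i-1}$ of some point of
$\ell_i(x)$.
\end{itemize}
Start with $\ell_0(x)=\{x\}$. Given $\ell_0,\dots,\ell_i$, let $g(y)$ be the anchor of
the cluster of $\cO_{i+1}$ that contains $y$. For each $O\in\cO_i$, apply
Lemma~\ref{lem:split} to the points with label $O$, with $o$ the anchor of $O$,
$R=ar_i$ and $r=r_{i+1}$.

An \emph{atom} is a maximal set of points that agree in all labels $\ell_j$ with
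$\max\{0,i-h\}\le j\le i$. It is a singleton if $i\le h$, and by (i) its diameter is
always at most $2aq^{-h}r_i$. For each atom, pick one of its points and take the point
$y$ of the piece containing it. All points of the atom get the cluster of $\cO_{i+1}$
containing $y$ as their label $\ell_{i+1}$. Properties (i) and (ii) follow from
Lemma~\ref{lem:split} and \eqref{eq:slack}.

\emph{The hierarchy.} Let $\cD_i$ partition $P$ according to the sequence
$(\ell_i,\ell_{i+1},\dots)$. These partitions are nested, and we extend them to a
hierarchical clustering. Each value of $\ell_j$ is followed by at most $Z$ values of
$\ell_{j+1}$. For $j\ge i+h$, the label $\ell_{j+1}$ is determined by
$\ell_{j-h},\dots,\ell_j$. Thus $\ell_i,\dots,\ell_{i+h}$ determine all later labels,
and $|\cD_i|\le C|\cO_i|$ for $C=Z^h$.

\emph{The ratio.} There is nothing to show for $k\ge n$. For $k<n$, choose $i\ge1$
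with $r_{i-1}<\opt^k\le r_i$. Then $|\cO_i|\le k$, so $\cC_{Ck}$ refines $\cD_i$. For
$k$-center we have $q^2=2+\sqrt2$, and (i) bounds the cost by
\[ ar_i=aq\,r_{i-1}\le(2+\sqrt2+\eps)\,\opt_{\cen}^k . \]
For the diameter we have $q=\sqrt5$, and (ii) bounds the cost by
\[
r_i+2(a+\eps/4)r_{i-1}=(q+\sqrt2q+\eps)\,r_{i-1}
\le(\sqrt5+\sqrt{10}+\eps)\,\opt_{\diam}^k .\qedhere
\]
\end{proof}

\end{document}
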